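\documentclass[a4paper,11pt,abstract=true]{scrartcl}

\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Convergence Proof for a Descent Method for Constrained Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we give a short proof of the convergence theorem of Gebken, Peitz and Dellnitz for their active set descent method for equality and inequality constrained multiobjective optimization problems (MOPs). One argument, applied to a subsequence with as many active constraints as possible, covers both of their active set strategies. It rests on the inverse function theorem and needs only first derivatives. The other two convergence theorems of their paper follow as special cases.
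\end{abstract}

\section{Introduction}
When several objectives compete, there is usually no point that minimizes all of them. A descent method for such a \emph{multiobjective optimization problem} (MOP) therefore improves all objectives together for as long as it can. The basic question about the method is whether its accumulation points satisfy a necessary optimality condition. Constraints make this question harder, since they may force the steps to become arbitrarily short near a point that is far from optimal.

For unconstrained MOPs, Fliege and Svaiter \cite{FS00} introduced a steepest descent method. They also treated inequality constraints, using nearly active constraints in the manner of Zoutendijk \cite{Zou60}. Bento, Ferreira and Oliveira \cite{BFO12} carried the method over to Riemannian manifolds. For problems with both kinds of constraints there are, among others, an SQP method \cite{FV16} and a reduced Jacobian method \cite{EE25}. We are concerned with the method of Gebken, Peitz and Dellnitz \cite{GPD18}, which switches between treating active inequalities as objectives and treating them as equalities. Their main result \cite[Theorem 3.27]{GPD18} states that a certain optimality measure $\alpha_1(\cdot,\epsilon)$ vanishes at every accumulation point.

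Our aim is a simpler proof of this result. The only earlier proof we know is the original one. It first establishes convergence for equality constraints (Theorem 3.9 there), using the continuity of the descent direction from \cite{BFO12} and the differentiability of the projection onto a $C^2$-manifold from \cite{AM12}. It then establishes convergence of the first strategy (Theorem 3.20) through Lipschitz estimates for the step length (Lemmas 3.16--3.18). Finally, both proofs are extended to subsequences and combined in an analysis of four cases, the last of which is iterated.

In contrast, we use two short lemmas and a single argument by contradiction. We need neither the two intermediate theorems nor the step length estimates, and we use no continuity of the direction or of the projection. As a result, the functions only have to be $C^1$ instead of $C^2$.

The ingredients are known, and our contribution is their arrangement. Examining the last rejected trial step is the classical way to analyze the Armijo rule (see \cite[Proposition 1.2.1]{Ber99} and \cite[Theorem 4.3.1]{AMS08}). Lemma~\ref{lem:expansion} is a form of Lyusternik's tangent space theorem \cite{Lyu34} with a moving base point. For a fixed base point, the same way of estimating a projection appears in \cite[Section 2.4.1]{SU15} and \cite[Proposition 2]{Oli24}. Lemma~\ref{lem:usc} is \cite[Lemma 3.19]{GPD18}, for which we give a direct proof. Counting active constraints is customary for active set methods (see e.g.\ \cite{BM02}) and drives the fourth case in \cite{GPD18}. We replace the iteration in that case by one extremal choice at the start.

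The article is organized as follows. Section~\ref{sec:MO} fixes the notation. In Section~\ref{sec:descent} we treat equality constraints, describe the two strategies and prove the theorem. Section~\ref{sec:conclusion} contains a summary and two further questions.

\section{Multiobjective optimization}
\label{sec:MO}
Given $F:\R^n\to\R^m$, $H:\R^n\to\R^{m_H}$ and $G:\R^n\to\R^{m_G}$, we consider
\begin{equation*} \tag{MOP}
	\min_{x\in\cN} F(x), \qquad \cN:=\{x\in\R^n : H(x)=0,\ G(x)\le 0\}.
\end{equation*}
The relations $\le$ and $<$ between vectors are meant in every component, and gradients are row vectors. Throughout the article we assume the following.
\begin{itemize}
	\item[] \textbf{(B1):} $F$, $G$ and $H$ are $C^1$.
	\item[] \textbf{(B2):} $DH(x)$ has full row rank for all $x\in\cN$.
\end{itemize}

\begin{definition}
	Let $x\in\cN$ and $\epsilon\ge0$.
	\begin{enumerate}
		\item The \emph{active set} with tolerance $\epsilon$ is $I_\epsilon(x):=\{j : G_j(x)\ge-\epsilon\}$.
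		\item $x$ is \emph{locally Pareto optimal} if no $y\in\cN$ near $x$ has $F(y)\le F(x)$ and $F(y)\ne F(x)$.
		\item $x$ is \emph{Pareto critical} if no $v\in\ker DH(x)$ has $DF(x)v<0$ and $\nabla G_j(x)v\le0$ for all $j\in I_0(x)$.
	\end{enumerate}
\end{definition}

All descent directions below are obtained by minimizing, for some $J\subseteq\{1,\dots,m_G\}$, the function
\begin{equation*}
	\varphi_J(x,v):=\max\big(\{\nabla F_i(x)v : 1\le i\le m\}\cup\{\nabla G_j(x)v : j\in J\}\big)+\tfrac12\|v\|^2
\end{equation*}
over $v$ in a linear subspace. This function is continuous, is nondecreasing in $J$ and vanishes for $v=0$. By the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:bounded}
	\varphi_J(x,v)\le0 \quad\Rightarrow\quad \|v\|\le2\|\nabla F_1(x)\|.
\end{equation}
So the minimum over a subspace is attained and is at most $0$. For $J=\emptyset$ and the subspace $\R^n$, the minimizer is the steepest descent direction of \cite{FS00}.

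\section{The descent method in the constrained case}
\label{sec:descent}
Each step of the method moves along a tangent direction of a set defined by equations and then projects back onto that set. We first study this operation and then add the inequalities.

\subsection{Equality constraints}
Let $h:\R^n\to\R^r$ be $C^1$ with $\cM:=h^{-1}(\{0\})\neq\emptyset$. For $y\in\R^n$, let $\pi(y)$ be any point of the closed set $\cM$ nearest to $y$. The following lemma shows that projecting has no effect to first order.

\begin{lemma} \label{lem:expansion}
	Let $x_l\in\cM$ converge to a point $\bar x$ where $Dh(\bar x)$ has full row rank. Let $v_l\in\ker Dh(x_l)$ be bounded and let $0<s_l\to0$. Then every $C^1$ map $f$ on $\R^n$ satisfies
	\begin{equation*}
		f(\pi(x_l+s_lv_l))=f(x_l)+s_lDf(x_l)v_l+o(s_l).
	\end{equation*}
	In particular, $\pi(x_l+s_lv_l)\to\bar x$.
\end{lemma}
\begin{proof}
	Put $y_l:=x_l+s_lv_l$. Since $Df$ is continuous at $\bar x$,
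	\begin{equation} \label{eq:taylor}
		f(y_l)-f(x_l)=s_l\int_0^1Df(x_l+\tau s_lv_l)v_l\,d\tau=s_lDf(x_l)v_l+o(s_l).
	\end{equation}
	For $f=h$ this reads $h(y_l)=o(s_l)$. Choose a matrix $A$ whose rows complete those of $Dh(\bar x)$ to a basis of $\R^n$. By the inverse function theorem, $\Phi(y):=(h(y),Ay)$ maps a neighborhood of $\bar x$ bijectively onto a neighborhood of $(0,A\bar x)$, with Lipschitz inverse. For large $l$, the point $\Phi^{-1}(0,Ay_l)$ is therefore defined and lies in $\cM$, so
	\begin{equation*}
		\|\pi(y_l)-y_l\|\le\|\Phi^{-1}(0,Ay_l)-\Phi^{-1}(h(y_l),Ay_l)\|=O(\|h(y_l)\|)=o(s_l).
	\end{equation*}
	As $f$ is Lipschitz near $\bar x$, we may replace $f(y_l)$ by $f(\pi(y_l))$ in \eqref{eq:taylor} at a cost of $o(s_l)$.
\end{proof}

\subsection{Equality and inequality constraints}
For $I\subseteq\{1,\dots,m_G\}$ put $H_I:=(H,(G_j)_{j\in I})$, and let $\pi_I$ be the map $\pi$ for $h=H_I$. Fix parameters $\beta_0,\epsilon,\eta>0$, $\beta,\sigma\in(0,1)$ and $\gamma\in(0,1]$. Every step has the form
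\begin{equation*}
	x^+=\pi_I(x+tv), \qquad x\in\cN,\quad I\subseteq I_0(x),\quad v\in\ker DH_I(x),\quad t>0.
\end{equation*}
We call the step length $t$ \emph{admissible} if $x^+\in\cN$ and $t$ satisfies the \emph{Armijo inequality}
\begin{equation} \label{eq:armijo}
	F(\pi_I(x+tv))<F(x)+\sigma tDF(x)v.
\end{equation}
The numbers $\beta_0\beta^k$, $k\in\mathbb{N}$, are the \emph{trial lengths}. The two strategies of \cite{GPD18} differ in how $I$, $v$ and $t$ are chosen.

\subsubsection{Strategy 1 -- Inequalities as objectives}
The first strategy asks the nearly active inequalities to decrease along with $F$. Its subproblem is
\begin{equation*} \tag{SP1} \label{SP1}
	\alpha_1(x,\epsilon):=\min_{v\in\ker DH(x)}\varphi_{I_\epsilon(x)}(x,v).
\end{equation*}

\begin{definition}
	Let $x\in\cN$ with $\alpha_1(x,\epsilon)<0$. A \emph{step of type 1} uses $I=\emptyset$, a direction $v\in\ker DH(x)$ with $\varphi_{I_\epsilon(x)}(x,v)\le\gamma\alpha_1(x,\epsilon)$, and an admissible $t$ such that
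	\begin{itemize}
		\item[] \textbf{(R1):} no trial length $s>t$ is admissible.
	\end{itemize}
\end{definition}

Although $\alpha_1(\cdot,\epsilon)$ may jump when the active set changes, it is upper semicontinuous.

\begin{lemma} \label{lem:usc}
	If $x_l\to\bar x$ in $\cN$, then $\limsup_{l\to\infty}\alpha_1(x_l,\epsilon)\le\alpha_1(\bar x,\epsilon)$.
\end{lemma}
\begin{proof}
	Let $\bar v$ solve \eqref{SP1} at $\bar x$ and put $B_l:=DH(x_l)$. By (B2), the vectors $w_l:=\bar v-B_l^T(B_lB_l^T)^{-1}B_l\bar v\in\ker B_l$ converge to $\bar v$. Since $G$ is continuous, $I_\epsilon(x_l)\subseteq I_\epsilon(\bar x)$ for large $l$, and hence
	\begin{equation*}
		\alpha_1(x_l,\epsilon)\le\varphi_{I_\epsilon(\bar x)}(x_l,w_l)\to\varphi_{I_\epsilon(\bar x)}(\bar x,\bar v)=\alpha_1(\bar x,\epsilon). \qedhere
	\end{equation*}
\end{proof}

\subsubsection{Strategy 2 -- Inequalities as equalities}
The second strategy keeps the active inequalities at zero. As in \cite{GPD18}, it comes with one more assumption.
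\begin{itemize}
	\item[] \textbf{(B3):} $DH_{I_0(x)}(x)$ has full row rank for all $x\in\cN$.
\end{itemize}
Its subproblem is
\begin{equation*} \tag{SP2} \label{SP2}
	\alpha_2(x):=\min_{v\in\ker DH_{I_0(x)}(x)}\varphi_\emptyset(x,v).
\end{equation*}

\begin{definition}
	Let $x\in\cN$ with $\alpha_2(x)\le-\eta$. A \emph{step of type 2} uses $I=I_0(x)$, a solution $v$ of \eqref{SP2}, and an admissible $t$ such that
	\begin{itemize}
		\item[] \textbf{(R2):} no trial length $s>t$ satisfies the Armijo inequality, or
		\item[] \textbf{(R3):} $|I_0(x^+)|>|I_0(x)|$.
	\end{itemize}
\end{definition}

Both types have $DF(x)v<0$, so $F(x^+)<F(x)$. Algorithm~\ref{algo} combines them in any order.

\begin{algorithm}[ht]
	\caption{(Descent method with free choice of strategy)} \label{algo}
	\begin{algorithmic}[1]
		\Require $x_0\in\cN$, $\beta_0,\epsilon,\eta>0$, $\beta,\sigma\in(0,1)$, $\gamma\in(0,1]$.
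		\For{$l=0,1,\dots$}
			\State Either stop, which is allowed only if $\alpha_1(x_l,\epsilon)=0$,
			\State or take a step of type 1 or 2 from $x_l$ to $x_{l+1}$, with direction $v_l$ and length $t_l$.
		\EndFor
	\end{algorithmic}
\end{algorithm}

\begin{remark} \label{rem:original}
	The method \cite[Algorithm 3]{GPD18} is an instance of Algorithm~\ref{algo} with $\gamma=1$.
	\begin{enumerate}
		\item If $\alpha_2(x_l)>-\eta$, it solves \eqref{SP1} and stops if $\alpha_1(x_l,\epsilon)=0$. Otherwise it takes an admissible length that is no smaller than the largest admissible trial length. This is (R1).
		\item If $\alpha_2(x_l)\le-\eta$, it follows the solution of \eqref{SP2} with the largest trial length satisfying \eqref{eq:armijo}. This is (R2). If the resulting point is infeasible,\footnote{This test, Step 10 there, is printed with $\pi_\emptyset$. We read it with $\pi_{I_0(x_l)}$, so that the iterates lie in $\cN$ as stated there. Sequences in $\cN$ produced under either reading are covered.} it takes instead a shorter admissible length at which more inequalities are active. This is (R3).
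	\end{enumerate}
	Moreover, the assumptions (A1)--(A3) of \cite{GPD18} imply (B1) and (B2), and (A5) there is (B3). The following theorem thus contains \cite[Theorem 3.27]{GPD18}.
\end{remark}

\begin{theorem} \label{thm:main}
	Let Algorithm~\ref{algo} generate $(x_l)_l$. Assume (B1), (B2) and, if steps of type 2 occur, (B3). If the sequence ends at $\bar x$, or is infinite and accumulates at $\bar x$, then
	\begin{equation*}
		\alpha_1(\bar x,\epsilon)=0.
	\end{equation*}
\end{theorem}
\begin{proof}
	The finite case is the stopping rule. So let $\bar x$ be an accumulation point, which lies in the closed set $\cN$, and suppose that $\alpha_1(\bar x,\epsilon)<0$. We will find steps that violate their step length rule.

	Let $q\in\{0,\dots,m_G\}$ be the largest number for which some subsequence $(x_l)_{l\in K}$ converges to $\bar x$ and has $|I_0(x_l)|\ge q$ for all $l\in K$. After thinning out $K$, all steps with $l\in K$ have the same type and use the same set $I$. By continuity $I\subseteq I_0(\bar x)$, so $DH_I(\bar x)$ has full row rank by (B2) or (B3). From now on, $l\in K$ is large.

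	Put $J_l:=I_\epsilon(x_l)$ for type 1 and $J_l:=\emptyset$ for type 2. By Lemma~\ref{lem:usc} for type 1, and by $\alpha_2(x_l)\le-\eta$ for type 2, there is a $\delta>0$ independent of $l$ with $\varphi_{J_l}(x_l,v_l)\le-\delta$. Hence
	\begin{equation} \label{eq:descent}
		\nabla F_i(x_l)v_l\le-\delta \quad\forall i\in\{1,\dots,m\}, \qquad \nabla G_j(x_l)v_l\le-\delta\quad\forall j\in J_l.
	\end{equation}
	The $v_l$ are bounded by \eqref{eq:bounded}, so Lemma~\ref{lem:expansion} applies along $K$ with $h=H_I$.

	\emph{(R3) fails.} The values of $F_1$ along the whole sequence decrease and accumulate at $F_1(\bar x)$, so they converge. By \eqref{eq:armijo} and \eqref{eq:descent},
	\begin{equation*}
		\sigma\delta t_l\le F_1(x_l)-F_1(x_{l+1})\to0.
	\end{equation*}
	Thus $t_l\to0$, and $x_{l+1}\to\bar x$ by Lemma~\ref{lem:expansion}. The maximality of $q$ now gives $|I_0(x_{l+1})|\le q\le|I_0(x_l)|$ for all large $l\in K$.

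	\emph{(R2) fails.} Let $s_l$ be the smallest trial length greater than $t_l$, and put $p_l:=\pi_I(x_l+s_lv_l)$. Then $s_l\le t_l/\beta\to0$. By Lemma~\ref{lem:expansion} and \eqref{eq:descent}, we have $p_l\to\bar x$ and, for all $i$,
	\begin{equation*}
		F_i(p_l)-F_i(x_l)-\sigma s_l\nabla F_i(x_l)v_l\le-(1-\sigma)\delta s_l+o(s_l)<0.
	\end{equation*}
	So $s_l$ satisfies the Armijo inequality.

	\emph{(R1) fails.} Since (R2) and (R3) fail, the steps are of type 1. If $G_j(\bar x)<0$, then $G_j(p_l)<0$ by continuity. If $G_j(\bar x)=0$, then $j\in I_\epsilon(x_l)=J_l$ because $\epsilon>0$, and Lemma~\ref{lem:expansion} and \eqref{eq:descent} give
	\begin{equation*}
		G_j(p_l)\le G_j(x_l)-\delta s_l+o(s_l)<0.
	\end{equation*}
	Also $H(p_l)=0$, so $p_l\in\cN$. The trial length $s_l>t_l$ is therefore admissible, which contradicts the definition of a step of type 1.
\end{proof}

We close this section with three consequences of the theorem and its proof.

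\begin{remark}
	\begin{enumerate}
		\item Algorithm 2 of \cite{GPD18} takes only steps of type 1, so we obtain Theorem 3.20 there, without (B3). Algorithm 1 of \cite{GPD18} takes steps of type 1 with $m_G=0$. In that case $\alpha_1(\bar x,\epsilon)=0$ implies Pareto criticality, because $DF(\bar x)v<0$ gives $\varphi_\emptyset(\bar x,\tau v)<0$ for small $\tau>0$. This is Theorem 3.9 there.
		\item Let $\alpha_1(x,\epsilon)<0$ and let $v$ be a direction of type 1 at $x$. The estimates for $F_i(p_l)$ and $G_j(p_l)$ above, with $x_l=x$, $v_l=v$ and $s_l=\beta_0\beta^l$, show that all small trial lengths are admissible. Hence a step of type 1 exists, and $x$ is not locally Pareto optimal. In particular, $\alpha_1(x,\epsilon)=0$ is a necessary optimality condition.
		\item The search for a step length of type 2 may fail, as noted in \cite[Remark 3.26]{GPD18}. By the previous item, Algorithm~\ref{algo} can then either stop or take a step of type 1. With this fallback the method never breaks down, and Theorem~\ref{thm:main} still applies.
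	\end{enumerate}
\end{remark}

\section{Conclusion and future work}
\label{sec:conclusion}
\subsection{Conclusion}
We have derived the three convergence theorems of \cite{GPD18} from one argument for $C^1$ functions. Near an accumulation point with $\alpha_1(\bar x,\epsilon)<0$, the step lengths must tend to zero. Along a subsequence with the most active constraints, they cannot be cut short by activating further constraints. So they result from rejecting short trial lengths, which Lemma~\ref{lem:expansion} rules out.

\subsection{Future work}
The argument leaves two questions unanswered.
\begin{itemize}
	\item It gives no rate of convergence. For functions with Lipschitz derivatives, one could try to bound the number of iterations needed to reach a given accuracy, using that at most $m_G$ consecutive steps can satisfy (R3).
	\item Assumption (B3) enters only through the distance estimate in the proof of Lemma~\ref{lem:expansion}. One could ask which weaker constraint qualifications suffice.
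\end{itemize}

\end{document}
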